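# Worst-case complexity of deterministic hybrid projection and line-search algorithms for the split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hybrid projections, Bregman projections and line searches are used to strengthen projection algorithms for the split feasibility problem. We bound what all such devices can achieve in the worst case. We allow a deterministic algorithm to minimize, in one call, any lower semicontinuous quasiconvex function over either of the two sets. For two convex sets in $\mathbb R^N$, $N\ge7$, with a common point within distance $R$ of the initial point, the number of calls needed to reach residual $\varepsilon$ is of order $1+N\log(1+R/(N\varepsilon))$. This is the same order as with metric projections alone. For any matrix with singular values $\sigma_j$, we prove a lower bound of order $\sum_{j\ge7}\log_+(\sigma_jR/(j\varepsilon))$, with no assumption that the dimension is large. If the rank is at least seven, an algorithm that is given $R$ and $\varepsilon$ and uses only metric projections attains this bound, up to a constant factor and an additive term $O(1+\log(\sigma_1/\sigma_7))$.

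**MSC:** 47J25; 90C25; 90C60

**Keywords:** split feasibility problem; hybrid projection; line search; oracle complexity; lower bound

## 1 Introduction

The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $x$ with

$$x\in C,\qquad Ax\in Q, \tag{1.1}$$

where $C\subset\mathbb R^N$ and $Q\subset\mathbb R^M$ are nonempty closed convex sets and $A$ is an $M\times N$ matrix. The basic method is Byrne's CQ algorithm [2],

$$x^{k+1}=P_C\big(x^k-\gamma F(x^k)\big),\qquad F=A^T(I-P_Q)A. \tag{1.2}$$

Many algorithms use operations stronger than the two metric projections in (1.2). Examples are Bregman projections [1], hybrid and shrinking projections [3–5], and Armijo-type searches [6, 7]. Dang, Xue and Wang [8] combine a line search with the hybrid step

$$x^{k+1}=P_{C\cap H_k^1\cap H_k^2}(x^0), \tag{1.3}$$

where $H_k^1$ and $H_k^2$ are halfspaces containing the solution set. They argue that these operations make the method faster, but prove no rate. Pang [9] obtained rates and slow examples for Haugazeau's hybrid method. This leaves the question whether stronger operations on $C$ and $Q$, used in the best possible way, can reduce the number of steps.

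The known lower bounds do not decide this question. Bounds of order $N\log(1/\varepsilon)$ for separation and gradient oracles go back to Nemirovski and Yudin [10]. Obozov and Gasnikov [11] recently determined the complexity of smooth convex minimization in all dimensions. These arguments concern local information, whereas a step such as (1.3) optimizes over a whole set. The bounds in [12–14] allow projections or proximal steps, but they need a dimension that grows with the number of steps. Arjevani and Shamir [15] allow unlimited computation on each of two functions, again in high dimension and under a span-type restriction on the iterates. Tsitsiklis and Luo [16] count bits, while a projection returns a vector of real numbers. To our knowledge, a lower bound of order $N\log(1/\varepsilon)$ for two sets in $\mathbb R^N$ was not known even for metric projections.

In this paper, we answer the question for deterministic algorithms. We allow one call to minimize *any* lower semicontinuous quasiconvex function over $C$ or over $Q$. Suppose that a solution lies within distance $R$ of $x^0$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, and put

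$$\mathcal N_m=\sum_{j\ge m}\log_+\frac{\sigma_jR}{j\varepsilon}. \tag{1.4}$$

Our main result (Theorem 3.1 and Corollary 3.1) is that, for every matrix $A$, a constant times $\mathcal N_7$ calls are necessary in the worst case to reach residual $\varepsilon$. For $A=I$ and $N\ge7$, every such algorithm admits one fixed pair of intersecting compact convex sets on which its residual after $k$ calls is at least

$$\frac{R}{576N}\exp\Big(-\frac{58k}{N-6}\Big)\qquad\text{for all }k\ge1 .$$

The proof keeps a polytope of possible common points and a polytope of possible separating hyperplanes. It moves a point and a hyperplane together, so that the point can be put on either side of the hyperplane at a bounded cost. The cost is measured by the volumetric barrier, which Vaidya [17] introduced for upper bounds.

To show that the lower bound is sharp, we give an algorithm that takes $R$ and $\varepsilon$ as input and uses $O(1+\mathcal N_1)$ metric projections. For $A=I$ this order also follows from [11]. Karmarkar, O'Carroll and Sidford [18] earlier used the decay of singular values to save matrix-vector products when the remaining data are known explicitly. If $\operatorname{rank}A\ge7$, our two bounds show that the stronger operations save at most a constant factor in the worst case, apart from an additive term $O(\log(\sigma_1/\sigma_7))$.

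Section 2 fixes the model and proves two auxiliary facts. Section 3 constructs the hard problems. Section 4 gives the algorithm, Section 5 contains examples, and Section 6 lists the remaining questions.

## 2 Preliminaries

Logarithms are natural, $\log_+t=\log\max\{1,t\}$, and $\sigma_j=0$ for $j>\operatorname{rank}A$. For a positive definite matrix $H$ we write $\|u\|_H=(u^THu)^{1/2}$. Problem (1.1) is called *$R$-consistent* if it has a solution within distance $R$ of $x^0$. The residual of $x\in\mathbb R^N$ is

$$\operatorname{res}(x)=\max\{\operatorname{dist}(Ax,AC),\ \operatorname{dist}(Ax,Q)\}.$$

For $x\in C$ this is $\operatorname{dist}(Ax,Q)$. For $A=I$ it is the larger of the distances to the two sets.

**Definition 2.1** A *call* names one of the sets $C,Q$ and a lower semicontinuous quasiconvex function $\phi$, with values in $(-\infty,+\infty]$, on the space containing that set. A *valid reply* is any minimizer of $\phi$ over the set, or the statement that there is none. A *deterministic algorithm* knows $A$, $x^0$ and $R$. It chooses each call as an arbitrary function of the previous replies. After the $k$th reply it outputs a point $x^k$, which is an arbitrary function of the first $k$ replies.

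We denote by $k^*(\varepsilon)$ the least $k\ge1$ for which some deterministic algorithm achieves $\operatorname{res}(x^k)\le\varepsilon$ on all $R$-consistent problems and for all valid replies.

**Remark 2.1** (1) Each of the following takes one call: a projection in any norm, a Bregman projection, a linear minimization, and a projection onto the intersection of $C$ or $Q$ with any known closed convex set. The last case includes (1.3) and the shrinking projection. Products with $A$ and $A^T$ are free. Ties are not essential, because a second call can select the minimizer of least norm.

(2) A whole Armijo search takes two calls, however many trial points it has. The search in [8] tests whether $\langle F(x-\eta e),e\rangle\ge\theta$ for trial values $\eta\in(0,\mu]$. This holds exactly when $\eta\le\eta^*$, where $\eta^*$ is the largest minimizer over $[0,\mu]$ of the convex function

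$$\tfrac12\operatorname{dist}(A(x-\eta e),Q)^2+\theta\eta .$$

Put $\chi(\eta,q)=\frac12\|A(x-\eta e)-q\|^2+\theta\eta$. A call on $Q$ with $\phi(q)=\min_{0\le\eta\le\mu}\chi(\eta,q)$ gives the minimum value $\chi^*$. A second call with $\phi(q)=\inf\{-\eta:0\le\eta\le\mu,\ \chi(\eta,q)\le\chi^*\}$ gives $\eta^*$. Hence one iteration of the algorithm in [8] takes at most six calls.

For $y\in\mathbb R^r$ write $\hat y=(y,1)$. For $u\in\mathbb R^{r+1}$ with $u_{r+1}>0$ write $[u]=(u_1,\dots,u_r)/u_{r+1}$.

**Lemma 2.1** *Let $c$ minimize a quasiconvex function $\phi$ over a convex set $K\subset\mathbb R^r$. There is a nonzero $a\in\mathbb R^{r+1}$ such that $\langle a,\hat y\rangle\ge0$ on $K$, the set*

$$K\cup\{y:\langle a,\hat y\rangle>0\} \tag{2.1}$$

*is convex, and $c$ minimizes $\phi$ over (2.1).*

*Proof* The set $\{\phi<\phi(c)\}$ is convex and disjoint from $K$. If it is empty, take $a=(0,\dots,0,1)$. Otherwise, separation gives $a\ne0$ with $\langle a,\hat y\rangle\ge0$ on $K$ and $\langle a,\hat y\rangle\le0$ on $\{\phi<\phi(c)\}$. The open segment from a point of $K$ to a point with $\langle a,\hat y\rangle>0$ lies in $\{\langle a,\hat y\rangle>0\}$, so (2.1) is convex. □

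Let $P$ be a bounded open polytope given by finitely many inequalities $s_i(u)>0$, where $s_i$ is affine with gradient $b_i$. Let $G$ be positive semidefinite. For $u\in P$ define the positive definite matrix

$$H(u)=G+\sum_i\frac{b_ib_i^T}{s_i(u)^2}. \tag{2.2}$$

**Lemma 2.2** *If $\|h\|_{H(u)}\le\rho\le1/3$, then $u\pm h\in P$,*

$$(1+\rho)^{-2}H(u)\preceq H(u\pm h)\preceq(1-\rho)^{-2}H(u),$$

*and*

$$\log\det H(u+h)+\log\det H(u-h)-2\log\det H(u)\le1.$$

*Proof* Put $\delta_i=\langle b_i,h\rangle/s_i(u)$. Then $\sum_i\delta_i^2\le\rho^2$ and $s_i(u\pm h)=(1\pm\delta_i)s_i(u)$. This gives the first two claims.

The numbers $\theta_i=b_i^TH(u)^{-1}b_i/s_i(u)^2$ lie in $[0,1]$. By concavity of $\log\det$, the left side of the last inequality is at most

$$\sum_i\theta_i\big((1+\delta_i)^{-2}+(1-\delta_i)^{-2}-2\big)\le\sum_i\frac{6\delta_i^2}{(1-\delta_i^2)^2}\le\frac{6\rho^2}{(1-\rho^2)^2}<1.$$

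□

## 3 Construction and lower bound analysis

Fix $r$ with $7\le r\le\operatorname{rank}A$, and put

$$n=r+1,\qquad \bar\sigma=(\sigma_7\cdots\sigma_r)^{1/(r-6)}.$$

We construct two sets $K^+,K^-\subset\mathbb R^r$, which will become $C$ and $Q$. A vector $z\in\mathbb R^n$ represents a possible common point $[z]$. A vector $w\in\mathbb R^n$ represents a possible separating hyperplane $\{y:\langle\hat y,w\rangle=0\}$.

A *state* consists of the following data:

- two bounded open polytopes $Z,W\subset\mathbb R^n$, each with a list of inequalities and a matrix $G$ as in (2.2);
- points $z\in Z$ and $w\in W$, at which the matrices (2.2) are denoted by $H$ and $J$;
- a *level* $\lambda>0$ such that, for all $u,v\in\mathbb R^n$,

$$|\langle u,v\rangle|\le\lambda\|u\|_H\|v\|_J,\qquad|\langle u,w\rangle|\le\lambda\|u\|_H,\qquad|\langle z,v\rangle|\le\lambda\|v\|_J. \tag{3.1}$$

Enlarging $H$ or $J$ preserves (3.1). The *potential* of a state is

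$$\Phi=\tfrac12\log\det H+\tfrac12\log\det J+7\log\lambda .$$

Let $\tau_1\ge\dots\ge\tau_n>0$ be the singular values of $H^{-1/2}J^{-1/2}$. The first inequality in (3.1) says that $\tau_1\le\lambda$. Since $\Phi=7\log\lambda-\sum_j\log\tau_j$, every state satisfies

$$\lambda\ge\exp\Big(-\frac{\Phi}{r-6}\Big). \tag{3.2}$$

The construction uses two operations on states.

**Lemma 3.1** *By enlarging the two matrices $G$ and changing the level to a suitable $\tau\le\lambda$, we can obtain a state with the following properties. Its potential is larger by at most $\log2$. There are a Euclidean space $S$ of dimension at least four and linear maps $U,V:S\to\mathbb R^n$ such that, for all $\xi,\xi'\in S$,*

$$\|U\xi\|_H=\|V\xi\|_J=\|\xi\|,\qquad\langle U\xi,V\xi'\rangle=\tau\langle\xi,\xi'\rangle,\qquad\langle U\xi,w\rangle=\langle z,V\xi\rangle=0. \tag{3.3}$$

*Proof* The singular value decomposition gives an $H$-orthonormal basis $(u_j)$ and a $J$-orthonormal basis $(v_j)$ with $\langle u_i,v_j\rangle=\tau_j$ for $i=j$ and $\langle u_i,v_j\rangle=0$ otherwise. Put $\tau=\tau_6$, and add to $H$ the matrix

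$$\sum_{j\le5}\Big(\frac{\tau_j^2}{\tau^2}-1\Big)(Hu_j)(Hu_j)^T.$$

The vectors $\tilde u_j=\min\{1,\tau/\tau_j\}u_j$ are orthonormal for the new matrix, and $\langle\tilde u_j,v_j\rangle=\min\{\tau_j,\tau\}$. So the first inequality in (3.1) holds with $\tau$. This change raises $\frac12\log\det H$ by at most $5\log(\lambda/\tau)$.

Next add $ww^T/\tau^2$ to $H$ and $zz^T/\tau^2$ to $J$. The other two inequalities now hold with $\tau$. Before this addition we had $\|w\|_{H^{-1}}\le\lambda$ and $\|z\|_{J^{-1}}\le\lambda$. Hence $\frac12\log\det H+\frac12\log\det J$ rises by at most

$$\log(1+\lambda^2/\tau^2)\le\log2+2\log(\lambda/\tau).$$

Changing the level to $\tau$ subtracts $7\log(\lambda/\tau)$ from the potential, which proves the bound on $\Phi$.

For $\xi\in\mathbb R^6$ put $U\xi=\sum_{j\le6}\xi_j\tilde u_j$ and $V\xi=\sum_{j\le6}\xi_jv_j$. Let $S\subset\mathbb R^6$ be defined by $\langle U\xi,w\rangle=\langle z,V\xi\rangle=0$. For $\xi\in S$ the two rank-one terms do not change the norms of $U\xi$ and $V\xi$, so (3.3) holds. □

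**Lemma 3.2** *Let $\|h\|_H\le1/3$ and $\|h'\|_J\le1/3$. Replacing $(z,w)$ by a suitable one of the two pairs $(z,w)\pm(h,h')$, and doubling the level, gives a state whose potential is larger by at most $\frac12+7\log2$.*

*Proof* By Lemma 2.2, the changes of $\frac12\log\det H+\frac12\log\det J$ for the two signs have sum at most $1$. So one of them is at most $1/2$.

Each old norm is at most $4/3$ times the corresponding new norm. Moreover, $|\langle u,w\pm h'\rangle|\le\frac43\lambda\|u\|_H$ and $|\langle z\pm h,v\rangle|\le\frac43\lambda\|v\|_J$ in the old norms. Since $(4/3)^2<2$, the new state satisfies (3.1) with $2\lambda$. □

The construction proceeds in rounds $l=1,2,\dots$. Round $l$ receives a sign $\nu_l\in\{+,-\}$, a lower semicontinuous quasiconvex function $\phi_l$ on $\mathbb R^r$, and a point $p_l\in\mathbb R^r$. These may depend on all earlier rounds. Put

$$\delta=\frac1{200},\qquad\eta_l=\frac{\bar\sigma R}{288r}\exp\Big(-\frac{10+24l}{r-6}\Big).$$

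**Construction 3.1**

*Step 0.* Put $\mu_j=\min\{\sigma_j,\sigma_7\}$. Let $Z$ and $W$ be the open boxes centered at the coordinate vectors $z=e_n$ and $w=e_r$, with the following half-widths.

| coordinate | $j<r$ | $r$ | $n$ |
|---|---|---|---|
| $Z$ | $\mu_jR/(2\sqrt r)$ | $\mu_rR/(2r)$ | $1/2$ |
| $W$ | $1/(2\sqrt r)$ | $1/2$ | $\sigma_7R/(2r)$ |

Set both matrices $G$ to zero, $\lambda=\sigma_7R/(2r)$ and $l=1$.

*Step 1.* Write $\nu=\nu_l$. Apply Lemma 3.1 to obtain $\tau,S,U,V$.

*Step 2.* Choose $\xi\in S$ with $\|\xi\|=1/4$ and $\langle\hat p_l,V\xi\rangle=0$. Replacing $\xi$ by $-\xi$ if necessary, move by Lemma 3.2 to

$$z'=z+U\xi,\qquad w'=w+\nu V\xi .$$

*Step 3.* Let $E$ and $E'$ be the closed balls of radius $\delta$ about $z'$ and $w'$, in the current norms $\|\cdot\|_H$ and $\|\cdot\|_J$ respectively. Put

$$K_l=\operatorname{conv}\big([E]\cup\{c_i:i<l,\ \nu_i=\nu\}\big).$$

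Let the reply $c_l$ be a minimizer of $\phi_l$ over the compact set $K_l$, and take $a_l$ from Lemma 2.1. Add to $Z$ and $W$, respectively, the inequalities

$$\langle a_l,u\rangle>\tfrac12\langle a_l,z'\rangle,\qquad\nu\langle\hat c_l,v\rangle>\eta_l. \tag{3.4}$$

*Step 4.* Choose $\xi'\in S$ with $\|\xi'\|=1/4$ and

$$\langle\xi',\xi\rangle=\langle a_l,U\xi'\rangle=\langle\hat c_l,V\xi'\rangle=0.$$

Replacing $\xi'$ by $-\xi'$ if necessary, move by Lemma 3.2 to $z'+U\xi'$ and $w'-\nu V\xi'$. Call these points $z$ and $w$, increase $l$ by one, and return to Step 1.

**Remark 3.1** Step 2 puts a neighborhood of the possible common point on the side of the hyperplane that belongs to the queried set. The reply is then computed from an actual convex set $K_l$, which is why the function $\phi_l$ can be arbitrary. Step 4 returns the point to the hyperplane, in directions that do not affect the two new inequalities.

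**Lemma 3.3** *Every round can be carried out. In round $l$,*

$$\nu_l\langle\hat y,v\rangle\ge\eta_l\qquad\text{for all }y\in K_l,\ v\in E'. \tag{3.5}$$

*Proof* In Step 0 the matrices $H$ and $J$ are diagonal, and a half-width $h$ gives the entry $2/h^2$. The singular values of $H^{-1/2}J^{-1/2}$ are therefore $\mu_jR/(8r)$ for $j\le r$, together with $\sigma_7R/(8r)$. Also $\|e_r\|_{H^{-1}}\le\lambda$ and $\|e_n\|_{J^{-1}}\le\lambda$. Thus (3.1) holds, and the initial potential is

$$\Phi_0=7\log4-(r-6)\log\frac{\bar\sigma R}{8r},\qquad\text{where }7\log4<10.$$

We show by induction that round $l$ starts from a state with

$$\langle z,w\rangle=0,\qquad\Phi\le\Phi_0+24(l-1). \tag{3.6}$$

This holds for $l=1$. Assume it for $l$. After Step 1 we have $\Phi\le\Phi_0+24l$, so (3.2) gives $\tau\ge36\eta_l$.

After Step 2 the level is $2\tau$, and $\nu\langle z',w'\rangle=\tau/16$ by (3.3). For $u\in E$ and $v\in E'$, (3.1) gives

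$$\nu\langle u,v\rangle\ge\frac\tau{16}-2\tau(2\delta+\delta^2)\ge\frac\tau{24}.$$

By Lemma 2.2, $E\subset Z$ and $E'\subset W$. In particular $1/2<u_n<3/2$, so (3.5) holds for $y\in[E]$. It also holds for the earlier replies $c_i$ with $\nu_i=\nu$, because $E'\subset W$ and $\eta_i\ge\eta_l$. Convexity proves (3.5).

The function $\langle a_l,\cdot\rangle$ is nonnegative on $E$, and $\nu\langle\hat c_l,\cdot\rangle-\eta_l$ is nonnegative on $E'$. Hence

$$\langle a_l,z'\rangle\ge\delta\|a_l\|_{H^{-1}}>0,\qquad\nu\langle\hat c_l,w'\rangle-\eta_l\ge\delta\|\hat c_l\|_{J^{-1}}>0.$$

So $z'$ and $w'$ satisfy (3.4). The two new rank-one terms in (2.2) raise each of $\log\det H$ and $\log\det J$ by at most $\log(1+4/\delta^2)<12$. Thus Step 3 raises $\Phi$ by less than $12$.

The vector $\xi'$ in Step 4 exists because $\dim S\ge4$. By Lemma 2.2, Step 2 enlarged the norms by a factor of at most $4/3$. The terms added in Step 3 vanish on $U\xi'$ and $V\xi'$. So these vectors have current norms at most $1/3$, and Lemma 3.2 applies. By (3.3), the new points have inner product

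$$\nu\tau\langle\xi+\xi',\xi-\xi'\rangle=0.$$

The total increase of $\Phi$ in the round is at most $\log2+2(\frac12+7\log2)+12<24$. This proves (3.6) for $l+1$. □

Let $Z_l$ be the polytope $Z$ after round $l$. The closures $\overline{Z_l}$ are nonempty, compact and nested, so they have a common point $z^*$. Define

$$K^\nu=\overline{\operatorname{conv}}\big(\{[z^*]\}\cup\{c_l:\nu_l=\nu\}\big),\qquad\nu\in\{+,-\}.$$

**Lemma 3.4** *The sets $K^+$ and $K^-$ are compact, and both contain $[z^*]$. For every $l$, the reply $c_l$ minimizes $\phi_l$ over $K^{\nu_l}$.*

*Proof* All the points involved lie in the convex hull of the image of the closed initial box under $[\cdot]$. This gives compactness.

Fix $l$ and put

$$Y=\operatorname{conv}\big([\overline{Z_l}]\cup\{c_i:i\le l,\ \nu_i=\nu_l\}\big).$$

The set $Y$ is compact and contains $[z^*]$. By induction, it contains $K_i$, and hence $c_i$, for every $i>l$ with $\nu_i=\nu_l$. Therefore $K^{\nu_l}\subset Y$.

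The replies used to define $Y$ lie in $K_l$. By (3.4), $\langle a_l,\hat y\rangle>0$ on $[\overline{Z_l}]$. So $Y$ lies in the convex set (2.1) formed from $K_l$ and $a_l$. The point $c_l$ minimizes $\phi_l$ over that set and belongs to $K^{\nu_l}$. □

We can now prove the main result.

**Theorem 3.1** *Let $7\le r\le\operatorname{rank}A$ and $R>0$. For every deterministic algorithm there are compact convex sets $C$ and $Q$ forming an $R$-consistent problem, and valid replies to all its calls, such that*

$$\operatorname{res}(x^k)\ge\frac{(\sigma_7\cdots\sigma_r)^{1/(r-6)}R}{576\,r}\exp\Big(-\frac{58k}{r-6}\Big)\qquad\text{for all }k\ge1. \tag{3.7}$$

*Proof* Choose orthonormal singular vectors with $A\alpha_j=\sigma_j\beta_j$ for $j\le r$. Define affine maps on $\mathbb R^r$ by

$$L^+(y)=x^0+\sum_{j\le r}\frac{y_j}{\sigma_j}\alpha_j,\qquad L^-(y)=Ax^0+\sum_{j\le r}y_j\beta_j .$$

Then $AL^+=L^-$, and $L^-$ is an isometry. We run Construction 3.1 against the algorithm.

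In round $2k-1$ we answer the $k$th call. Take $\nu_l=+$ for a call on $C$ and $\nu_l=-$ for a call on $Q$. If the call has function $\phi$, take $\phi_l=\phi\circ L^{\nu_l}$ and $p_l=0$. Give the algorithm the reply $L^{\nu_l}(c_l)$.

In round $2k$ we test the output $x^k$. Let $p_l$ have coordinates $\langle A(x^k-x^0),\beta_j\rangle$, $j\le r$. Take $\phi_l=\|\cdot-p_l\|$. Choose $\nu_l$ so that $\nu_l\langle\hat p_l,w\rangle\le0$ for the point $w$ at the start of the round.

Put $C=L^+(K^+)$ and $Q=L^-(K^-)$. By Lemma 3.4, all replies are valid for these sets. The point $L^+([z^*])$ solves (1.1). The initial box gives $|[z^*]_j|\le\sigma_jR/\sqrt r$ for all $j\le r$, so this solution is within distance $R$ of $x^0$.

Now let $l=2k$. Step 2 does not change $\langle\hat p_l,w\rangle$. Hence (3.5) gives

$$\nu_l\langle\hat c_l-\hat p_l,w'\rangle\ge\eta_l .$$

The last coordinate of $\hat c_l-\hat p_l$ is zero. The first $r$ coordinates of $w'$ form a vector of norm less than $2$, because $w'$ lies in the initial box. Thus $\|c_l-p_l\|\ge\eta_l/2$. By Lemma 3.4, $\|c_l-p_l\|=\operatorname{dist}(p_l,K^{\nu_l})$.

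Finally, $AC=L^-(K^+)$ and $Q=L^-(K^-)$, and $L^-(p_l)$ is the orthogonal projection of $Ax^k$ onto the range of $L^-$. Therefore $\operatorname{res}(x^k)\ge\eta_{2k}/2$. Since $10+48k\le58k$, this implies (3.7). □

The sets in Theorem 3.1 do not depend on $k$. So when $\operatorname{rank}A\ge7$, no deterministic algorithm of this kind has a superlinearly convergent residual on every consistent problem.

**Corollary 3.1** *There is an absolute constant $c_0>0$ such that $k^*(\varepsilon)\ge c_0\mathcal N_7$ for every matrix $A$ and all $R,\varepsilon>0$.*

*Proof* Put $k=k^*(\varepsilon)$ and $T=R/\varepsilon$. By Theorem 3.1,

$$\sum_{j=7}^r\log\frac{\sigma_jT}{576r}\le58k\qquad(7\le r\le\operatorname{rank}A). \tag{3.8}$$

Let $\kappa=576e$. Let $r$ be the largest index $r\ge7$ with $\sigma_rT\ge\kappa r$, and put $r=6$ if there is none. Each term in (3.8) is then at least $1$. So $r-6\le58k$ and $r+1\le65k$.

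We use the inequality $\sum_{j\ge1}\log_+(B/j)\le B$ for $B>0$, which follows by comparison with an integral. It gives

$$\sum_{j=7}^r\log\frac{\sigma_jT}{j}\le58k+(r-6)\log576+r\le529k.$$

For $j>r$ we have $\sigma_jT\le\sigma_{r+1}T<\kappa(r+1)$. The remaining terms of $\mathcal N_7$ therefore sum to at most $\kappa(r+1)\le65\kappa k$. □

## 4 Algorithm and convergence analysis

We now approach the lower bound with metric projections only. The algorithm uses the separating halfspaces of projective splitting [19, 20], a regularized form of the method of inscribed ellipsoids [21], and a stopping test in the spirit of accuracy certificates [22]. As in (1.3), each step selects the object nearest to the initial one in a shrinking region. Here the object is an ellipsoid.

Put $u^0=(x^0,0)\in\mathbb R^N\times\mathbb R^M$. Given $\rho>0$, a point $u$ and a positive definite matrix $\Sigma$, define

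$$E(u,\Sigma)=\{u+\rho\Sigma^{1/2}y:\|y\|\le1\},$$

$$D(u,\Sigma)=\frac{\|u-u^0\|^2}{\rho^2}+\operatorname{tr}(\Sigma-I)-\log\det\Sigma\ \ge0.$$

For a closed convex set $\Omega$ with interior points, let $D(\Omega)$ be the infimum of $D(u,\Sigma)$ over all $E(u,\Sigma)\subset\Omega$.

**Algorithm 4.1**

*Step 0.* Given $x^0$, $R$ and $\varepsilon$, put $T=R/\varepsilon$ and $m=1$.

*Step 1.* Start a stage with $t=T/m$, $\rho^2=2R^2/m$ and $\Omega=\mathbb R^N\times\mathbb R^M$.

*Step 2.* Find $E(u,\Sigma)\subset\Omega$ with $D(u,\Sigma)\le D(\Omega)+1/30$. With $u=(x,w)$, compute

$$c=P_C(x-tA^Tw),\qquad q=P_Q(Ax+w/t).$$

If a convex combination of the vectors $Ac-q$ from this stage has norm at most $\varepsilon$, stop. Output the same combination of the points $c$.

*Step 3.* Put $p=(p_1,p_2)=(x-c,\ t(Ax-q))$ and

$$g=Bp,\qquad B=\begin{pmatrix}I&tA^T\\ tA&-I\end{pmatrix}.$$

Replace $\Omega$ by $\Omega\cap\{u':\langle g,u'-u\rangle\le0\}$. If the stage has had fewer than $15m$ iterations, go to Step 2. Otherwise double $m$ and go to Step 1.

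**Remark 4.1** The second block of $g$ is $t(q-Ac)$, which is nonzero if the algorithm has not stopped. Since $u$ is interior to $\Omega$, the new region again has interior points. The choice of the ellipsoid is a convex problem in $(u,\Sigma^{1/2})$ and does not involve $C$ or $Q$. No norm or singular value of $A$ is used.

**Lemma 4.1** *Each execution of Step 3 increases $D(\Omega)$ by at least $1/5$.*

*Proof* By scaling, assume $\rho=1$. Let $E(u',\Sigma')$ lie in the new region, and put $h=u'-u$. Since $u$ is not interior to this ellipsoid, $h^T\Sigma'^{-1}h\ge1$. Write $\Sigma=XX^T$ and $\Sigma'=X\Lambda^2X^T$, where $\Lambda$ is positive and diagonal. Let $\mu$ be the smallest diagonal entry of $\Lambda$. Put $\bar u=(u+u')/2$ and

$$\Sigma_1=\tfrac14X(I+\Lambda)^2X^T,\qquad\Sigma_2=X\Lambda X^T+\tfrac14hh^T.$$

Take any halfspace containing the old region $\Omega$, with normal $b$. Its slacks at $u$ and $u'$ satisfy $s\ge\|X^Tb\|$ and $s'\ge\|\Lambda X^Tb\|$. Its slack $\bar s=(s+s')/2$ at $\bar u$ therefore satisfies

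$$\bar s^2\ge b^T\Sigma_1b,\qquad\bar s^2=ss'+\tfrac14\langle b,h\rangle^2\ge b^T\Sigma_2b.$$

Hence $E(\bar u,\Sigma_1)$ and $E(\bar u,\Sigma_2)$ lie in $\Omega$.

We compare these ellipsoids with the average of the original two. The term $\|\bar u-u^0\|^2$ is below the corresponding average by $\|h\|^2/4$. Each trace exceeds the average trace by at most $\|h\|^2/4$. The two log-determinants exceed the average log-determinant by at least

$$\log\frac{(1+\mu)^2}{4\mu}\qquad\text{and}\qquad\log\Big(1+\tfrac14h^T(X\Lambda X^T)^{-1}h\Big)\ge\log\Big(1+\frac\mu4\Big),$$

respectively. The first is at least $\log(9/8)$ if $\mu\le1/2$, and the second is at least $\log(9/8)$ if $\mu\ge1/2$. Thus

$$D(\Omega)\le\tfrac12\big(D(u,\Sigma)+D(u',\Sigma')\big)-\log\tfrac98 .$$

It follows that $D(u',\Sigma')\ge D(\Omega)+2\log\frac98-\frac1{30}>D(\Omega)+\frac15$. □

**Theorem 4.1** *On an $R$-consistent problem, Algorithm 4.1 stops within $120(1+\mathcal N_1)$ iterations. Its output $x$ satisfies $x\in C$ and $\operatorname{dist}(Ax,Q)\le\varepsilon$.*

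*Proof* The claim about the output follows from convexity of $C$ and $Q$. Suppose that a stage with $m\ge2+2\mathcal N_1$ ends without stopping. By separation, there is $w^*$ with $\|w^*\|=R$ such that $\langle w^*,Ac-q\rangle\ge R\varepsilon$ at every iteration of the stage. Let $x^*$ be a solution with $\|x^*-x^0\|\le R$, and put $u^*=(x^*,w^*)$.

At each iteration, direct expansion gives

$$\langle g,u^*-u\rangle+\|p\|^2=\langle p_1-tA^Tw,\ x^*-c\rangle+t\langle p_2+w,\ Ax^*-q\rangle-t\langle w^*,Ac-q\rangle .$$

The first two terms on the right are nonpositive, because $c$ and $q$ are projections. Since $tR\varepsilon=\rho^2/2$, we obtain

$$\langle g,u^*-u\rangle\le-\|p\|^2-\rho^2/2\le-\sqrt2\,\rho\|p\|. \tag{4.1}$$

The matrix $B$ is symmetric, and $B^2=\operatorname{diag}(I+t^2A^TA,\ I+t^2AA^T)$. Let $\Sigma^*$ be obtained from $2B^{-2}$ by replacing every eigenvalue greater than $1$ by $1$. Then $g^T\Sigma^*g\le2\|p\|^2$. By (4.1), the ellipsoid $E(u^*,\Sigma^*)$ lies in the final region of the stage. Moreover,

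$$D(u^*,\Sigma^*)\le m+4\sum_j\log_+\frac{\sigma_jT}{m}. \tag{4.2}$$

We have $\sigma_mT\le m$. Indeed, otherwise

$$\mathcal N_1\ge\log(m^m/m!)\ge(m-1)\log2>\mathcal N_1 .$$

So only indices $j<m$ contribute to (4.2), and $D(u^*,\Sigma^*)\le m+4\mathcal N_1<3m$. On the other hand, Lemma 4.1 gives $D(\Omega)\ge3m$ after $15m$ iterations. This is a contradiction.

The last stage therefore has $m<4+4\mathcal N_1$. The total number of iterations is less than $30m$. □

**Corollary 4.1** *There is an absolute constant $c_1$ with the following property. If $\operatorname{rank}A\ge7$, then on every $R$-consistent problem Algorithm 4.1 uses at most*

$$c_1\Big(k^*(\varepsilon)+\log\frac{\sigma_1}{\sigma_7}\Big)$$

*metric projections.*

*Proof* Each of the first six terms of $\mathcal N_1$ is at most $\log_+(\sigma_7T/7)+\log(7\sigma_1/\sigma_7)$. Hence

$$\mathcal N_1\le7\mathcal N_7+6\log(7\sigma_1/\sigma_7). \tag{4.3}$$

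Now apply Corollary 3.1 and Theorem 4.1, and use $k^*(\varepsilon)\ge1$. □

## 5 Examples

We write $\asymp$ for equality up to constant factors.

**Example 5.1** Let $A=I$ on $\mathbb R^N$, with $N\ge7$. Then $\mathcal N_1=\sum_{j\le N}\log_+(T/j)$, where $T=R/\varepsilon$.

If $T\le2N$, this sum lies between $\lfloor T/2\rfloor\log2$ and $T$. If $T\ge2N$, it lies between $N\log(T/N)$ and $N\log(eT/N)$. By Corollary 3.1, Theorem 4.1 and (4.3),

$$k^*(\varepsilon)\asymp1+N\log\Big(1+\frac{R}{N\varepsilon}\Big),$$

with absolute constants. The same formula holds if only metric projections are allowed.

**Example 5.2** Let $A$ have rank $r\ge7$ and $\sigma_j=j^{-\alpha}$ for $j\le r$, where $\alpha>0$. The terms of (1.4) are $(1+\alpha)\log_+(T^{1/(1+\alpha)}/j)$. The same calculation gives

$$k^*(\varepsilon)\asymp1+r\log\Big(1+\frac{(R/\varepsilon)^{1/(1+\alpha)}}{r}\Big),$$

with constants depending only on $\alpha$.

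**Example 5.3** Some restriction on the rank is necessary. Let $\operatorname{rank}A=1$, and let $C_R$ be the intersection of $C$ with the closed ball of radius $R$ about $x^0$. Two linear minimizations over $C_R$ give a segment in $C$ whose image is $AC_R$. A third call finds a point of $Q$ in that image. Thus $k^*(\varepsilon)\le3$ for every $\varepsilon$.

## 6 Some concluding remarks

We have bounded from below the work of every deterministic algorithm that minimizes quasiconvex functions over $C$ and $Q$ separately. For matrices of rank at least seven, metric projections attain the bound up to a constant factor and a term independent of the accuracy. The result concerns the worst-case number of calls. It does not exclude gains from hybrid steps or line searches on particular problems, or gains in arithmetic cost.

Three questions remain. First, the construction adapts to the algorithm, so it gives no bound for randomized algorithms. Second, it does not cover ranks two to six. Third, the lower bound applies to the multiple-set SFP, which contains (1.1), but it does not determine how the complexity grows with the number of sets.
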